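# On regularization algorithms for dependent samples: minimax rates under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Pereverzev and Rosasco proved error bounds for linear regularization schemes in reproducing kernel Hilbert spaces under general source conditions, assuming independent examples. In this paper independence is replaced by strong mixing at an arbitrary rate, and the resulting rates are shown to be optimal. Dependence acts through a single quantity, a sum of truncated effective dimensions. It determines the minimax error up to constants, in the $L^2$ norm and in the kernel norm, for every mixing rate, every capacity bound that is not essentially finite dimensional, and every index function covered by a finite qualification. In particular, the original $L^2$ rates survive if and only if the mixing rate is summable. The faster capacity dependent rates for bounded kernels survive only under finite range dependence, and geometric mixing already costs a logarithm. For martingale noise and Hölder source conditions with exponent at most $3/2$, we find the polynomial mixing rate below which the rates for independent examples are lost.

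*Keywords:* Learning theory; Regularization theory; Strong mixing; Minimax rates

## 1. Introduction

This paper concerns least-squares regression in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ when the examples $z_i=(x_i,y_i)$, $i=1,\dots,n$, form a time series. The target is a minimizer $f^\dagger$ of the expected error over $\mathcal H$. The estimator $f_{\mathbf z}^\lambda$ comes from applying a linear regularization scheme to the empirical normal equation.

Suppose that $f^\dagger=\phi(T)v$, where $T$ is the covariance operator and $\phi$ is the product of an operator monotone function and a monotone Lipschitz function. For independent examples, Bauer, Pereverzev and Rosasco [1, Theorem 10] proved that with probability at least $1-\eta$

$$\|f_{\mathbf z}^\lambda-f^\dagger\|_\rho+\sqrt\lambda\,\|f_{\mathbf z}^\lambda-f^\dagger\|_{\mathcal H}\le C\Big(\phi(\lambda)\sqrt\lambda+\frac1{\sqrt{\lambda n}}\Big)\log\frac4\eta, \tag{1}$$

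provided $\lambda$ is at least a constant times $n^{-1/2}\log(4/\eta)$.

The independent case is now well understood. Following Caponnetto and De Vito [4], the factor $1/\lambda$ under the root was replaced by the effective dimension $\mathcal N(\lambda)$, which gives optimal rates [2,12,15]. Fischer and Steinwart [8] also use a pointwise counterpart $\mathcal N_\infty(\lambda)$. Gupta and Sivananthan [9] removed the product structure of $\phi$. For analytic filters and regular kernels even the leading constant of the error is known [11].

Less is known for dependent examples. One approach replaces $n$ by an effective sample size. Steinwart and Christmann [17] do this for geometrically strongly mixing data. Blanchard and Zadorozhnyi [3], whose work is closest to ours, treat general regularization schemes under a different weak dependence condition. They lose a logarithm for geometric decay and a power of $n$ for polynomial decay. A second approach applies covariance inequalities to Tikhonov regularization, without capacity assumptions [18] or with them [19]. A third shows, under additional moment conditions on the hypothesis class, that for martingale noise the dependence need only affect a burn-in period [23,24]. Lower bounds involving the mixing time are known in finite dimension [13]. To our knowledge, the minimax rate in an RKHS for a given mixing rate has not been determined.

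We determine it here. Let $\alpha(k)$ bound the strong mixing coefficients, and let $q_n$ be the first positive integer with $\alpha(q_n)\le q_n/n$. The effective dimension has to be replaced by

$$\sum_{k=0}^{q_n-1}\min\{\mathcal N(\lambda),\,\alpha(k)\mathcal N_\infty(\lambda)\}.$$

Theorem 6 proves the corresponding bound for all regularization schemes of sufficient qualification. Up to constants it contains (1) and the bound of [9]. Theorem 8 shows that no estimator has a better rate. For example, for a bounded kernel with $\mathcal N(\lambda)\asymp\lambda^{-\gamma}$, $\phi(t)=t^{r-1/2}$ and $\alpha(k)\asymp k^{-\theta}$, the minimax $L^2$ error is of order

$$n^{-\frac{r}{2r+\gamma+(1-\gamma)/\theta}}\quad(\theta>1),\qquad\qquad n^{-\frac{2\theta}{1+\theta}\cdot\frac r{2r+1}}\quad(\theta<1).$$

Several ingredients are borrowed. The deterministic estimate follows the resolvent argument of [9]. Sums of truncated covariances, and the choice of a largest relevant lag, are familiar from the scalar theory of Rio [16] and from Viennet [22]. Our concentration inequality combines the covariance inequality of Dehling and Philipp [7], martingale approximation by blocks as in Dedecker and Merlevède [6], and Pinelis' inequality [14]. The lower bound applies Assouad's method [21] to a marked version of the infinite server queue, a classical model of long-range dependence [5]. The main point there is to tune the durations and the marks so that every lag contributes its full share to the sum above.

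Section 2 describes the sampling model and the prior. Section 3 contains the algorithms and the main results, then the case of martingale noise, and finally the lower bounds and the probabilistic estimates.

## 2. Learning in RKHS from dependent examples

We first specify how the data are generated, then introduce the relevant operators, and last state the prior on the target.

### 2.1. Dependent examples: notation and assumptions

Let $\mathcal H$ be a separable RKHS on a measurable space $X$. Its kernel $K$ is measurable and bounded, and we normalize it so that $K(x,x)\le1$. We observe $x_i$ and

$$y_i=f^\dagger(x_i)+u_i+d_i,\qquad i=1,\dots,n, \tag{2}$$

where $f^\dagger\in\mathcal H$. Fix a non-increasing sequence $\alpha(k)\to0$ with $\alpha(0)=1$, and constants $U\ge0$ and $\Sigma,M>0$.

* **(A1)** The sequence $(x_i,u_i)_{i\in\mathbb Z}$ is strictly stationary. For $k\ge1$ we have $|P(A\cap B)-P(A)P(B)|\le\alpha(k)$ whenever $A$ is determined by the terms with $i\le0$ and $B$ by those with $i\ge k$.
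* **(A2)** $|u_i|\le U$, and $\mathbb E[u_if(x_i)]=0$ for all $f\in\mathcal H$.
* **(A3)** There is a filtration $(\mathcal G_i)$ such that $x_i$ is $\mathcal G_{i-1}$-measurable, $d_i$ is $\mathcal G_i$-measurable, $\mathbb E[d_i|\mathcal G_{i-1}]=0$, and $\mathbb E[|d_i|^m|\mathcal G_{i-1}]\le\frac12m!\Sigma^2M^{m-2}$ for all $m\ge2$.

We write $\rho_X$ for the law of $x_i$ and $\|\cdot\|_\rho$ for the norm of $L^2(X,\rho_X)$. By (A2) and (A3), $f^\dagger$ minimizes $\mathbb E(y_i-f(x_i))^2$ over $\mathcal H$.

**Example 1** (*Independent examples*). The setting of [1] is included, with $\alpha(k)=0$ for $k\ge1$. Let $f_\rho$ be the regression function, and take $u_i=f_\rho(x_i)-f^\dagger(x_i)$ and $d_i=y_i-f_\rho(x_i)$. If the noise condition of [1] holds with constants $\Sigma_0,M_0$, then (A2) and (A3) hold with $U=\Sigma_0$, $\Sigma=2\Sigma_0$ and $M=2M_0$.

**Example 2** (*Bounded outputs*). Any stationary strongly mixing sequence with $|y_i|\le B$, for which a minimizer $f^\dagger$ exists, is included. Take $d_i=0$ and $U=B+\|f^\dagger\|_{\mathcal H}$.

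**Example 3** (*Martingale noise*). The case $U=0$ covers mixing inputs with independent measurement errors, and correctly specified stationary mixing autoregressions.

### 2.2. Operators and capacity

Let $K_x=K(x,\cdot)$. The covariance operator and its empirical version are

$$T=\mathbb E[K_{x_1}\otimes K_{x_1}],\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}.$$

Their spectra lie in $[0,1]$, and $\|f\|_\rho=\|T^{1/2}f\|_{\mathcal H}$. We treat the two norms together by writing $\|f\|_{(0)}=\|f\|_{\mathcal H}$ and $\|f\|_{(1/2)}=\|f\|_\rho$. Throughout, $a\in\{0,\frac12\}$.

Put $\psi_\lambda(x)=(T+\lambda)^{-1/2}K_x$. Fix non-increasing functions $\mathcal N,\mathcal N_\infty$ on $(0,1]$ such that $\lambda\mathcal N(\lambda)$ and $\lambda\mathcal N_\infty(\lambda)$ are non-decreasing and $1\le\mathcal N(\lambda)\le\mathcal N_\infty(\lambda)\le1/\lambda$. Such functions are continuous.

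* **(A4)** For $0<\lambda\le1$, $\mathbb E\|\psi_\lambda(x_1)\|_{\mathcal H}^2\le\mathcal N(\lambda)$, and $\|\psi_\lambda(x_1)\|^2_{\mathcal H}\le\mathcal N_\infty(\lambda)$ almost surely.

The expectation here is the effective dimension $\operatorname{tr}T(T+\lambda)^{-1}$. The choice $\mathcal N=\mathcal N_\infty=1/\lambda$ is always admissible and corresponds to [1]. For an integer $q\ge1$ define

$$\mathcal D_q(\lambda)=\sum_{k=0}^{q-1}\min\{\mathcal N(\lambda),\,\alpha(k)\mathcal N_\infty(\lambda)\}. \tag{3}$$

### 2.3. A priori assumption: general source condition

Let $\phi$ be continuous and non-decreasing on $[0,1]$, with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. We suppose that for some $\nu>0$ and $c_\phi\ge1$

$$\phi(t)\le c_\phi(t/\lambda)^\nu\phi(\lambda),\qquad0<\lambda\le t\le1. \tag{4}$$

In the terminology of [1], the qualification $\nu+\frac12$ covers $\phi(t)\sqrt t$. The function $\phi$ need not be operator monotone or Lipschitz.

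* **(A5)** $f^\dagger=\phi(T)v$ with $\|v\|_{\mathcal H}\le R$, where $R>0$ is fixed.

## 3. Regularization with dependent examples

After recalling the algorithms we bound their error for a fixed regularization parameter. We then choose the parameter and show that the resulting rate is minimax.

### 3.1. Regularization algorithms

The estimators are

$$f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})\,\frac1n\sum_{i=1}^ny_iK_{x_i}. \tag{5}$$

**Definition 1.** A family of Borel functions $g_\lambda:[0,1]\to\mathbb R$ is a regularization of qualification at least $\nu+\frac12$ if, for some $\Gamma$ and all $t\in[0,1]$, $\lambda\in(0,1]$,

$$|g_\lambda(t)|\le\frac\Gamma{t+\lambda},\qquad|1-tg_\lambda(t)|\le\Gamma\Big(\frac\lambda{t+\lambda}\Big)^{\nu+1/2}. \tag{6}$$

Up to the names of the constants, this is the requirement in [1]. Tikhonov regularization satisfies it for $\nu\le\frac12$. Landweber iteration and spectral cut-off satisfy it for every $\nu$. We assume (6) from now on.

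### 3.2. Main result

Let $0<\eta<1/13$ and $\ell=\log(2/\eta)$, and let $q$ be any positive integer with

$$\alpha(q)\le\eta q/n. \tag{7}$$

For $0<\lambda\le1$ set

$$\delta_1=\frac{25}{\sqrt\lambda}\left(\sqrt{\frac{\mathcal D_q(\lambda)\ell}n}+\frac{q\sqrt{\mathcal N_\infty(\lambda)}\,\ell}n\right),\qquad
\delta_2=\frac1{\sqrt\lambda}\left(2\Sigma\sqrt{\frac{\mathcal N(\lambda)\ell}n}+\frac{M\sqrt{\mathcal N_\infty(\lambda)}\,\ell}n\right).$$

We also write

$$\zeta=\frac1n\sum_{i=1}^n(u_i+d_i)K_{x_i},\qquad F_\lambda=\lambda\|(T+\lambda)^{-1}f^\dagger\|_{\mathcal H}\le R\phi(1).$$

The effect of sampling is described by the next lemma, which is proved in Section 3.5.

**Lemma 4.** *Assume (A1)–(A4), (7) and $\delta_1\le\frac12$. With probability at least $1-13\eta$,*

$$\|(T+\lambda)^{-1}(T_{\mathbf x}-T)\|\le\delta_1,\qquad\|(T+\lambda)^{-1/2}\zeta\|_{\mathcal H}\le\sqrt\lambda\,(U\delta_1+\delta_2).$$

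The second lemma is deterministic. Its case (ii) is needed only in Section 3.3.

**Lemma 5.** *Assume (A5) and one of the following:*

*(i) $\|(T+\lambda)^{-1}(T_{\mathbf x}-T)\|\le\delta\le\frac12$;*

*(ii) $\nu\le\frac12$ and $T+\lambda\le4(T_{\mathbf x}+\lambda)$, in which case put $\delta=0$.*

*Then*

$$\|f_{\mathbf z}^\lambda-f^\dagger\|_{(a)}\le4\Gamma\lambda^a\Big(c_\phi R\phi(\lambda)+\nu\delta F_\lambda+\lambda^{-1/2}\|(T+\lambda)^{-1/2}\zeta\|_{\mathcal H}\Big).$$

**Proof.** Consider the contractions $G=\lambda(T+\lambda)^{-1}$ and $\hat G=\lambda(T_{\mathbf x}+\lambda)^{-1}$. In case (i),

$$\hat GG^{-1}=[I+(T+\lambda)^{-1}(T_{\mathbf x}-T)]^{-1}$$

has norm at most 2, so $\hat G^2\le4G^2$. In case (ii), $\hat G\le4G$. Powers with exponent in $[0,1]$ are operator monotone. Hence

$$\|\hat G^sG^{-s}\|=\|G^{-s}\hat G^s\|\le2 \tag{8}$$

for $0\le s\le1$ in case (i), and for $0\le s\le\frac12$ in case (ii). In particular $\|h\|_{(a)}\le2\lambda^a\|\hat G^{-a}h\|_{\mathcal H}$ for all $h\in\mathcal H$.

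We apply this to

$$f_{\mathbf z}^\lambda-f^\dagger=(g_\lambda(T_{\mathbf x})T_{\mathbf x}-I)f^\dagger+g_\lambda(T_{\mathbf x})\zeta .$$

By (6),

$$\|f_{\mathbf z}^\lambda-f^\dagger\|_{(a)}\le2\Gamma\lambda^a\big(\|\hat G^\nu f^\dagger\|_{\mathcal H}+\lambda^{-1}\|\hat G^{1/2}\zeta\|_{\mathcal H}\big).$$

By (8), the second term in parentheses is at most $2\lambda^{-1/2}\|(T+\lambda)^{-1/2}\zeta\|_{\mathcal H}$.

For the first term write $\nu=j+s$, with $j$ an integer and $0\le s<1$. Again by (8),

$$\|\hat G^\nu f^\dagger\|_{\mathcal H}\le2\|G^\nu f^\dagger\|_{\mathcal H}+\|(\hat G^j-G^j)f^\dagger\|_{\mathcal H}.$$

Monotonicity of $\phi$ and (4) give $\|G^\nu f^\dagger\|_{\mathcal H}\le c_\phi R\phi(\lambda)$. In case (ii) we have $j=0$, and the proof is complete. In case (i) we use

$$\hat G^j-G^j=\sum_{i=0}^{j-1}\hat G^{j-1-i}(\hat G-G)G^i,\qquad\hat G-G=\hat GG^{-1}(T+\lambda)^{-1}(T-T_{\mathbf x})G.$$

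These identities yield $\|(\hat G^j-G^j)f^\dagger\|_{\mathcal H}\le2j\delta\|Gf^\dagger\|_{\mathcal H}\le2\nu\delta F_\lambda$. □

**Theorem 6.** *Assume (A1)–(A5) and (7). Let $\lambda\in(0,1]$ be such that $\delta_1\le\frac12$. With probability at least $1-13\eta$, for both $a=0$ and $a=\frac12$,*

$$\|f_{\mathbf z}^\lambda-f^\dagger\|_{(a)}\le4\Gamma\lambda^a\Big(c_\phi R\phi(\lambda)+(U+\nu F_\lambda)\delta_1+\delta_2\Big). \tag{9}$$

**Proof.** On the event of Lemma 4, apply Lemma 5(i) with $\delta=\delta_1$. □

**Remark 7** (*Comparison with the independent case*). For independent examples we may take $q=1$. Then $\mathcal D_q=\mathcal N$, and (9) gives the bound of [9] up to constants.

More generally, suppose that $A=\sum_k\alpha(k)$ is finite. Then $k\alpha(k)\to0$, so $q=\lceil\sqrt n\rceil$ satisfies (7) for all $n$ beyond a threshold depending on $\alpha$ and $\eta$. Since $\mathcal D_q(\lambda)\le A/\lambda$,

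$$\delta_1\le\frac{25(\sqrt A+2)\ell}{\lambda\sqrt n},\qquad\delta_2\le\frac{(2\Sigma+M)\ell}{\lambda\sqrt n}.$$

For such $n$ the bound (1), together with its condition on $\lambda$, holds with only the constants changed.

We turn to optimality. Fix $\eta_0\in(0,\frac14)$. For a kernel $K$, let $\mathcal M(K)$ be the class of all models (2) satisfying (A1)–(A5). The kernel independent minimax error is

$$e_n^{(a)}=\sup_K\ \inf_{\hat f}\ \inf\Big\{\varepsilon>0:\ \sup_{P\in\mathcal M(K)}P\big[\|\hat f-f^\dagger\|_{(a)}>\varepsilon\big]\le\eta_0\Big\}.$$

Here $\hat f$ runs over all estimators, which may use $K$ and every parameter of the class. From now on $C$, and the constants implicit in $\asymp$, may depend on these parameters, on $\Gamma$ and on $\eta_0$. They do not depend on $n$, $K$ or $P$.

Let $q_n=\min\{q\ge1:\alpha(q)\le q/n\}$. By minimality, and because $\alpha(0)=1$,

$$q_n\le n,\qquad\alpha(q_n-1)\ge\frac{q_n}{2n}. \tag{10}$$

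**Theorem 8.** *Let $U>0$, and suppose that $\mathcal N(\lambda)\ge4$ for small $\lambda$. For large $n$ the equation*

$$n\lambda\phi(\lambda)^2=\mathcal D_{q_n}(\lambda) \tag{11}$$

*has a unique solution $\lambda_n$, and*

$$e_n^{(a)}\asymp\lambda_n^a\phi(\lambda_n).$$

*For every regularization satisfying (6), the estimator $f_{\mathbf z}^{\lambda_n}$ attains this order in both norms.*

**Proof.** The left side of (11) increases strictly and continuously from 0. The right side is continuous, non-increasing and at least 1. For fixed $\lambda$ it is at most $\lambda^{-1}\sum_{k<n}\alpha(k)=o(n)$. Hence $\lambda_n$ exists and is unique for large $n$, and $\lambda_n\to0$. Take $n$ so large that $\phi(\lambda_n)\le1$, and evaluate all functions at $\lambda_n$.

By (10),

$$\mathcal D_{q_n}\ge q_n\min\{1,\,q_n\mathcal N_\infty/(2n)\}.$$

If $q_n\mathcal N_\infty>2n$, this gives $\mathcal D_{q_n}\ge q_n>2n\lambda_n$, which contradicts (11). Therefore

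$$q_n^2\mathcal N_\infty/n\le2\mathcal D_{q_n}. \tag{12}$$

Put $\eta=\eta_0/13$ and $q=\lceil1/\eta\rceil q_n$. Then (7) holds. The terms in (3) are non-increasing in $k$, so $\mathcal D_q\le\lceil1/\eta\rceil\mathcal D_{q_n}$. Now (11) and (12) give

$$\delta_1+\delta_2\le C\phi(\lambda_n)\to0.$$

Theorem 6 yields the upper bound. The lower bound is Proposition 16 below, applied with $\lambda=\lambda_n$ and $h=\min\{R,2^{-8}U\}\phi(\lambda_n)$. □

The first corollary says exactly when dependence leaves the rate unchanged.

**Corollary 9.** *Under the assumptions of Theorem 8, compare $e_n^{(1/2)}$ with its value for $\alpha(k)=0$, $k\ge1$.*

*(i) If $\mathcal N_\infty/\mathcal N$ is bounded, as in [1], the two have the same order if and only if $\sum_k\alpha(k)<\infty$.*

*(ii) If $\mathcal N_\infty(\lambda)/\mathcal N(\lambda)\to\infty$ as $\lambda\to0$, they have the same order if and only if $\alpha(k)=0$ for some $k$.*

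**Proof.** Let $\Psi(\lambda)=\lambda\phi(\lambda)^2/\mathcal N(\lambda)$, and let $\lambda_n^0$ solve $n\Psi(\lambda)=1$. Then

$$\frac{\Psi(\lambda_n)}{\Psi(\lambda_n^0)}=S_n:=\sum_{k<q_n}\min\Big\{1,\,\alpha(k)\frac{\mathcal N_\infty(\lambda_n)}{\mathcal N(\lambda_n)}\Big\}\ge1.$$

When $\lambda$ is multiplied by $c\ge1$, both $\Psi(\lambda)$ and $\lambda\phi(\lambda)^2$ are multiplied by a factor between $c$ and $c_\phi^2c^{2+2\nu}$. So the two errors have the same order exactly when $S_n$ is bounded.

This is the case if $\alpha$ eventually vanishes. Otherwise $q_n\to\infty$. Under (i), $S_n\asymp\sum_{k<q_n}\alpha(k)$. Under (ii), each fixed term of $S_n$ tends to 1, so $S_n\to\infty$. □

The second corollary makes the rates explicit for Hölder source conditions. The value $\mu=1$ means that nothing is assumed beyond boundedness of the kernel and the bound on the effective dimension.

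**Corollary 10.** *Let $U>0$ and $\phi(t)=t^{r-1/2}$ with $r>\frac12$. Let $\mathcal N(\lambda)\asymp\lambda^{-\gamma}$ and $\mathcal N_\infty(\lambda)\asymp\lambda^{-\mu}$, where $0<\gamma\le\mu\le1$. Then $e_n^{(1/2)}\asymp\lambda_n^r$ and $e_n^{(0)}\asymp\lambda_n^{r-1/2}$, with $\lambda_n$ as follows.*

| Mixing rate | Order of $\lambda_n$ |
|---|---|
| $\alpha(k)=\exp(-k^b)$, $b>0$, and $\mu>\gamma$ | $\big((\log n)^{1/b}/n\big)^{1/(2r+\gamma)}$ |
| $\alpha(k)=(1+k)^{-\theta}$, $\theta>1$ | $n^{-1/(2r+\gamma+(\mu-\gamma)/\theta)}$ |
| $\alpha(k)=(1+k)^{-1}$ | $(\log n/n)^{1/(2r+\mu)}$ |
| $\alpha(k)=(1+k)^{-\theta}$, $0<\theta<1$ | $n^{-2\theta/((1+\theta)(2r+\mu))}$ |

**Proof.** The ratio of the two sides of (11) grows at least like $\lambda^{2r}$. It is therefore enough to check that each listed value satisfies

$$n\lambda^{2r+\gamma}\asymp S:=\sum_{k<q_n}\min\{1,\alpha(k)\lambda^{\gamma-\mu}\}.$$

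In the first row, both $q_n$ and the number of terms equal to 1 are of order $(\log n)^{1/b}$, and so is $S$.

In the other rows $q_n\asymp n^{1/(1+\theta)}$. Put $k_0=\lambda^{-(\mu-\gamma)/\theta}$. Since $\mu<2r$, the ratio $q_n/k_0$ grows at least like a positive power of $n$ for each listed value. Hence $S\asymp k_0$ if $\theta>1$, $S\asymp k_0\log n$ if $\theta=1$, and $S\asymp\lambda^{\gamma-\mu}q_n^{1-\theta}$ if $\theta<1$. Substitution completes the check. □

**Remark 11** (*Effective sample size*). Under polynomial mixing, replacing $n$ by the number $n/q_n\asymp n^{\theta/(1+\theta)}$ of nearly independent blocks loses a power of $n$ in each of the last three rows. For $\theta<1$, summing covariances over all lags up to $n$ also loses a power: it produces $n^\theta$ where the correct quantity is $n^{2\theta/(1+\theta)}$. The optimality in Theorem 8 is for a fixed confidence level. We do not claim that the dependence of (9) on $\eta$, which also enters through (7), is optimal.

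### 3.3. Regularization with martingale noise: a threshold for the mixing rate

When $U=0$, the coefficient of $\delta_1$ in (9) is small. The rates for independent examples can then survive even non-summable mixing. To locate the threshold we need one more estimate, also proved in Section 3.5.

**Lemma 12.** *Assume (A1) and (7). If $\lambda\ge4q(\log(n/\eta)+5)/n$, then $T+\lambda\le4(T_{\mathbf x}+\lambda)$ with probability at least $1-2\eta$.*

**Theorem 13.** *Let $U=0$ and $\phi(t)=t^\nu$, where $\nu=r-\frac12\in(0,1]$. Let $\mathcal N(\lambda)\asymp\lambda^{-\gamma}$ with $0<\gamma\le1$, $\mathcal N_\infty(\lambda)=1/\lambda$, and $\alpha(k)=(1+k)^{-\theta}$ with $\theta>0$. Put*

$$\theta_*=\frac1{2r+\gamma-1},\qquad\bar\lambda_n=\max\big\{n^{-1/(2r+\gamma)},\ n^{-\theta/(1+\theta)}\big\}.$$

*Then $e_n^{(a)}\asymp\bar\lambda_n^{a+\nu}$, except that for $1\le\theta\le\theta_*$ the upper bound carries an extra factor $(\log n)^{a+\nu}$. The upper bounds are attained by (5). In particular, the rates for independent examples hold if $\theta>\theta_*$, and no estimator attains them if $\theta<\theta_*$.*

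**Proof.** Take $\eta$ and $q\asymp n^{1/(1+\theta)}$ as in the proof of Theorem 8. For $\bar\lambda_n\le\lambda\le1$ we have $F_\lambda\le R\lambda^\nu$ and $\delta_2\le C\lambda^\nu$. So Theorem 6 bounds the error by $C\lambda^{a+\nu}$ as soon as $\delta_1\le\frac12$. From $\mathcal D_q(\lambda)\le\lambda^{-1}\sum_{k<q}\alpha(k)$ we get

$$\delta_1\le\frac C\lambda\,n^{-\theta/(1+\theta)}\quad(\theta<1),\qquad\delta_1\le\frac C\lambda\sqrt{\frac{\log n}n}\quad(\theta\ge1).$$

If $\theta<1$, a large constant multiple of $\bar\lambda_n$ is therefore admissible. If $\theta\ge1$ and $2r+\gamma>2$, then $\bar\lambda_n$ itself is admissible for large $n$.

In the remaining case $\theta\ge1$ and $2r+\gamma\le2$, so $\nu<\frac12$. Choose

$$\lambda=\max\{\bar\lambda_n,\ 4q(\log(n/\eta)+5)/n\}.$$

Orthogonality of martingale differences gives

$$\mathbb E\|(T+\lambda)^{-1/2}\zeta\|_{\mathcal H}^2\le\Sigma^2\mathcal N(\lambda)/n\le C\lambda^{1+2\nu}.$$

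By Markov's inequality, Lemma 12 and Lemma 5(ii), the error is at most $C\lambda^{a+\nu}$ with probability at least $1-3\eta$. For large $n$ we have $\lambda=\bar\lambda_n$ if $\theta>\theta_*$, and $\lambda\le C\bar\lambda_n\log n$ otherwise.

For the lower bound, apply Proposition 16 with $\alpha(k)=0$ for $k\ge1$, with $\min\{\Sigma,M\}$ in place of $U$, with $\lambda=n^{-1/(2r+\gamma)}$, and with $h$ a small multiple of $\lambda^\nu$. The examples constructed there are then independent. Their noise is conditionally centered and bounded by $\min\{\Sigma,M\}$, so it may be taken as $d_i$. This gives the order $n^{-(a+\nu)/(2r+\gamma)}$. Proposition 17 gives the order $(q_n/n)^{a+\nu}$. □

**Remark 14** (*Higher smoothness*). For $r>\frac32$ we have $F_\lambda\le R\lambda$. The estimate of $\delta_1$ for $\theta<1$ then shows that the rates for independent examples hold whenever $\theta\ge(2r-1)/(2r+2\gamma+1)$, a number smaller than 1. We do not know the exact threshold in this range, nor whether the logarithm in Theorem 13 is needed. Neither question affects Theorem 8.

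### 3.4. Lower bounds

We use processes in which an example is repeated over a random time interval. Fix integers $m,q\ge1$, a number $p>0$, laws $\pi_1,\dots,\pi_m$ on $\{1,\dots,q\}$, and numbers $\vartheta_{j,l}\in[-1,1]$ for $l$ in the support of $\pi_j$. Write $\bar\pi_j(k)=\sum_{l>k}\pi_j(l)$.

Consider a Poisson process of points $(s,l,j,\epsilon)\in\mathbb Z\times\{1,\dots,q\}\times\{1,\dots,m\}\times\{\pm1\}$ with intensity

$$\frac{p\,\pi_j(l)}l\cdot\frac{1+\epsilon\vartheta_{j,l}}2. \tag{13}$$

Such a point *covers* the times $s,\dots,s+l-1$. If exactly one point covers $i$, let $(x_i,\epsilon_i)$ be its pair $(j,\epsilon)$. Otherwise let $(x_i,\epsilon_i)=(0,0)$.

**Lemma 15.** *This sequence is strictly stationary, and for $1\le j\le m$*

$$P[x_i=j]=pe^{-mp},\qquad\mathbb E[\epsilon_i|x_i=j]=\sum_l\pi_j(l)\vartheta_{j,l}.$$

*For $k\ge1$, the joint law of the terms with $i\le0$ and those with $i\ge k$ is within total variation distance $2p\sum_j\bar\pi_j(k)$ of the product of its two marginals.*

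**Proof.** The intensity is invariant under shifts of $s$. The points of type $(l,j,\epsilon)$ covering a given time form a Poisson count with mean $p\pi_j(l)(1+\epsilon\vartheta_{j,l})/2$. These counts are independent and their means add up to $mp$. The two formulas follow.

The number of points covering both 0 and $k$ is Poisson with mean

$$w=\sum_{j,l}\frac{p\pi_j(l)}l(l-k)_+\le p\sum_j\bar\pi_j(k).$$

Given that there is no such point, the past and the future depend on disjoint parts of the Poisson process. They are then independent, with laws $P_-$ and $P_+$, say. So the joint law and the product of its marginals both dominate $e^{-2w}P_-\otimes P_+$. Their distance is at most $1-e^{-2w}\le2w$. □

The lemma bounds the coefficients of absolute regularity, which dominate those of strong mixing. The lower bounds below thus remain valid for the smaller class of $\beta$-mixing sequences with the same rate.

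**Proposition 16.** *Suppose that $\mathcal N(\lambda)\ge4$ and that $h>0$ satisfies*

$$h\le R\phi(\lambda),\qquad h\le U/4,\qquad n\lambda h^2\le2^{-15}U^2\mathcal D_{q_n}(\lambda).$$

*There is a kernel $K$ such that, for every estimator $\hat f$, some $P\in\mathcal M(K)$ with $d_i=0$ and $\mathbb E[u_i|x_i]=0$ satisfies*

$$P\big[\|\hat f-f^\dagger\|_{(a)}\ge\lambda^ah/2\big]\ge\tfrac14.$$

**Proof.** Write $q=q_n$, $N=\mathcal N(\lambda)$ and $N_\infty=\mathcal N_\infty(\lambda)$, and set

$$c=\lambda N_\infty\le1,\qquad p=2/N_\infty,\qquad m=\lceil N/8\rceil\le N/4.$$

On $X=\{0,1,2,\dots\}$ let $K(x,x')=c$ if $x=x'\ne0$, and $K(x,x')=0$ otherwise. Then $\|f\|_{\mathcal H}^2=c^{-1}\sum_{j\ge1}f(j)^2$. When $\mathcal N_\infty(\lambda)=1/\lambda$, this kernel does not depend on $n$ or $\lambda$.

*Durations.* Put $b(k)=\alpha(k)/(2p)$, so that $b(0)\ge m$. Define the laws $\pi_j$ by

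$$\bar\pi_1(k)=\min\{1,b(k)\},\qquad\bar\pi_j(k)=\mathbf 1\{b(k)\ge j\}\quad(2\le j\le m),\qquad0\le k<q.$$

For these $k$,

$$\tfrac12\min\{m,b(k)\}\le\sum_j\bar\pi_j(k)\le b(k). \tag{14}$$

Let $\Lambda_j=\sum_k\bar\pi_j(k)$ be the mean of $\pi_j$, and let $\Lambda=\sum_j\Lambda_j$. By (14), $\Lambda\ge\mathcal D_q(\lambda)/16$. Hence

$$\frac{n\lambda h^2}{U^2\Lambda}\le2^{-11}. \tag{15}$$

*Marks.* For $\omega\in\{\pm1\}^m$ take

$$\vartheta_{j,l}=\omega_j\,\frac{2hl\sqrt c}{U\sqrt{\Lambda\Lambda_j}}.$$

We check that $|\vartheta_{j,l}|\le\frac12$ on the support of $\pi_j$. If $\pi_j$ is a point mass, then $l=\Lambda_j$ and $|\vartheta_{j,l}|\le2h/U\le\frac12$. Otherwise $j=1$ and $b(q-1)<1$. In that case (10) gives $\Lambda_1\ge qb(q-1)\ge q^2N_\infty/(8n)$, and by (15)

$$\vartheta_{1,l}^2\le\frac{32n\lambda h^2}{U^2\Lambda}\le\frac1{64}.$$

Let $P_\omega$ be the law of the process (13) with outputs $y_i=U\epsilon_i/2$. By Lemma 15 its regression function is

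$$f_\omega(j)=\omega_jh\sqrt{c\Lambda_j/\Lambda},\qquad1\le j\le m,$$

and we set $f_\omega=0$ elsewhere.

*Membership in the class.* Take $f^\dagger=f_\omega$, $u_i=y_i-f_\omega(x_i)$ and $d_i=0$. Then (A2) and (A3) hold. Condition (A1) follows from Lemma 15, from (14), and from $\bar\pi_j(k)=0$ for $k\ge q$.

The only non-zero eigenvalue of $T$ is $t=cpe^{-mp}$, with multiplicity $m$. Since $cp=2\lambda$ and $mp\le\frac12$, we have $\lambda\le t\le2\lambda$. Thus $\|f_\omega\|_{\mathcal H}=h\le R\phi(t)$, which gives (A5). For $0<\tau\le1$, the monotonicity properties of $\mathcal N$ and $\mathcal N_\infty$ give

$$\frac{mt}{t+\tau}\le N\min\{1,\lambda/\tau\}\le\mathcal N(\tau),\qquad\frac c{t+\tau}\le N_\infty\min\{1,\lambda/\tau\}\le\mathcal N_\infty(\tau).$$

This is (A4).

*Testing.* Let $\omega$ and $\omega'$ differ only in coordinate $j$. The sample is a function of the Poisson points that cover some time in $\{1,\dots,n\}$. For duration $l$ there are $n+l-1\le2n$ possible values of $s$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most

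$$\sum_l2n\,\frac{p\pi_j(l)}l\,\vartheta_{j,l}\log\frac{1+\vartheta_{j,l}}{1-\vartheta_{j,l}}\le6np\sum_l\frac{\pi_j(l)}l\vartheta_{j,l}^2=\frac{48n\lambda h^2}{U^2\Lambda}\le\frac1{32}.$$

By Pinsker's inequality their total variation distance is at most $\frac18$.

Let $\hat\omega_j\in\{\pm1\}$ be the sign of $\hat f(j)$, and put

$$Z=\sum_j\frac{\Lambda_j}\Lambda\mathbf 1\{\hat\omega_j\ne\omega_j\}\in[0,1].$$

Then $\|\hat f-f_\omega\|_{(a)}^2\ge\lambda^{2a}h^2Z$. Averaged over $\omega$, the probability that $\hat\omega_j\ne\omega_j$ is at least $\frac12(1-\frac18)=\frac7{16}$. So $\mathbb E_\omega Z\ge\frac7{16}$ for some $\omega$. Since $\mathbb E_\omega Z\le\frac14+\frac34P_\omega[Z\ge\frac14]$, we obtain $P_\omega[Z\ge\frac14]\ge\frac14$. □

**Proposition 17.** *Let $\mathcal N_\infty(\lambda)=1/\lambda$. There are a kernel $K$ and a number $t\ge q_n/(16n)$ such that, for every estimator, some noiseless model in $\mathcal M(K)$ satisfies $\|\hat f-f^\dagger\|_{(a)}\ge Rt^a\phi(t)$ with probability at least $\frac14$.*

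**Proof.** Use the preceding kernel with $c=1$. Take $m=1$, $p=q_n/(8n)$, $\vartheta_{1,l}=0$, and let $\pi_1$ be the point mass at $q_n$. Lemma 15 and (10) give (A1). The operator $T$ has the single non-zero eigenvalue $t=pe^{-p}\ge p/2$, and (A4) holds.

Let $f^\dagger=\pm R\phi(t)K_1$ and $y_i=f^\dagger(x_i)$. With probability at least $\exp(-2np/q_n)>\frac12$, no point covers any of the times $1,\dots,n$. The sample is then the same for both signs. The two targets are at distance $2Rt^a\phi(t)$, and the claim follows. □

### 3.5. Probabilistic estimates

We rely on two known inequalities for random variables in a separable Hilbert space.

**Proposition 18** (Dehling and Philipp [7, Lemma 2.2]). *Let $\mathcal A,\mathcal B$ be $\sigma$-fields with $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\mathcal A$ and $B\in\mathcal B$. If $\xi$ is $\mathcal A$-measurable, $W$ is $\mathcal B$-measurable, and both are bounded, then*

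$$|\mathbb E\langle\xi,W\rangle-\langle\mathbb E\xi,\mathbb EW\rangle|\le10\alpha\|\xi\|_\infty\|W\|_\infty.$$

Choosing for $\xi$ the direction of $\mathbb E[W|\mathcal A]-\mathbb EW$ gives

$$\mathbb E\big\|\mathbb E[W|\mathcal A]-\mathbb EW\big\|\le10\alpha\|W\|_\infty. \tag{16}$$

**Proposition 19** (Pinelis [14, Theorems 3.1 and 3.3]). *Let $(D_j)$ be a finite sequence of martingale differences such that, almost surely,*

$$\sum_j\mathbb E_{j-1}\|D_j\|^m\le\tfrac12m!s^2H^{m-2}\qquad\text{for all }m\ge2.$$

*Then $\|\sum_jD_j\|\le s\sqrt{2\ell}+H\ell$ with probability at least $1-\eta$, where $\ell=\log(2/\eta)$.*

From these we derive a Bernstein inequality under strong mixing.

**Proposition 20.** *Assume (A1) and (7). Let $W_i=w(x_i,u_i)$ take values in a separable Hilbert space, with $\|W_i\|\le L$ and $\mathbb E\|W_i\|^2\le V\le L^2$. Put $V_q=\sum_{k<q}\min\{V,\alpha(k)L^2\}$. With probability at least $1-4\eta$,*

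$$\Big\|\frac1n\sum_{i=1}^nW_i-\mathbb EW_1\Big\|\le25\Big(\sqrt{\frac{V_q\ell}n}+\frac{qL\ell}n\Big).$$

**Proof.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $n_j$ be the length of the $j$th block, and let $B_j$ be the sum of $W_i-\mathbb EW_i$ over it. By the Cauchy–Schwarz inequality and Proposition 18, the covariance at lag $k$ is at most $\min\{V,10\alpha(k)L^2\}$ in absolute value. Hence $\mathbb E\|B_j\|^2\le20n_jV_q$.

Let $\mathcal F_j$ be generated by the $(x_i,u_i)$ with $i\le jq$. The $j$th block lies more than $q$ steps after the times generating $\mathcal F_{j-2}$. We apply (16) to each $W_i$, and then to $\|B_j\|^2-2n_j^2L^2$, which is bounded in absolute value by $2qn_jL^2$. Together with (7) this gives

$$\sum_j\mathbb E\big\|\mathbb E[B_j|\mathcal F_{j-2}]\big\|\le10\eta qL,\qquad\sum_j\mathbb E\Big|\mathbb E[\|B_j\|^2|\mathcal F_{j-2}]-\mathbb E\|B_j\|^2\Big|\le20\eta q^2L^2.$$

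By Markov's inequality, with probability at least $1-2\eta$,

$$\sum_j\big\|\mathbb E[B_j|\mathcal F_{j-2}]\big\|\le10qL,\qquad\sum_j\mathbb E[\|B_j\|^2|\mathcal F_{j-2}]\le s^2:=20(nV_q+q^2L^2). \tag{17}$$

The variables $D_j=B_j-\mathbb E[B_j|\mathcal F_{j-2}]$ satisfy $\|D_j\|\le2qL$. They are martingale differences along the odd indices, and also along the even indices. Multiply $D_j$ by the indicator of the $\mathcal F_{j-2}$-measurable event

$$\sum_{i\le j}\mathbb E[\|B_i\|^2|\mathcal F_{i-2}]\le s^2.$$

On (17) this changes nothing. Since $2^{m-2}\le m!/2$, each of the two modified sequences satisfies the hypothesis of Proposition 19 with $H=qL$. Thus, with probability at least $1-4\eta$,

$$\Big\|\sum_jB_j\Big\|\le2s\sqrt{2\ell}+2qL\ell+10qL\le13\sqrt{nV_q\ell}+25qL\ell,$$

where we used $\ell\ge1$. □

**Proof of Lemma 4.** We omit the argument $\lambda$ of $\mathcal N$ and $\mathcal N_\infty$, and apply Proposition 20 three times.

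First take $w=\psi_\lambda(x)\otimes K_x$ in the space of Hilbert–Schmidt operators, with $L^2=\mathcal N_\infty$ and $V=\mathcal N$. This gives $\|(T+\lambda)^{-1/2}(T_{\mathbf x}-T)\|\le\sqrt\lambda\,\delta_1$, which implies the first assertion.

Next take $w=u\psi_\lambda(x)$, which is centered by (A2). This gives

$$\Big\|\frac1n\sum_iu_i\psi_\lambda(x_i)\Big\|_{\mathcal H}\le U\sqrt\lambda\,\delta_1. \tag{18}$$

Finally take $w=\|\psi_\lambda(x)\|_{\mathcal H}^2$, with $L=\mathcal N_\infty$ and $V=\mathcal N\mathcal N_\infty$. This gives

$$\frac1n\sum_i\|\psi_\lambda(x_i)\|_{\mathcal H}^2\le\mathcal N+\sqrt{\lambda\mathcal N_\infty}\,\delta_1\le2\mathcal N. \tag{19}$$

By (A3), the variables

$$d_i\psi_\lambda(x_i)\,\mathbf 1\Big\{\sum_{j\le i}\|\psi_\lambda(x_j)\|_{\mathcal H}^2\le2n\mathcal N\Big\}$$

are martingale differences. They satisfy the hypothesis of Proposition 19 with $s^2=2n\mathcal N\Sigma^2$ and $H=M\sqrt{\mathcal N_\infty}$. On (19) all the indicators equal 1. So, outside a further event of probability $\eta$,

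$$\Big\|\frac1n\sum_id_i\psi_\lambda(x_i)\Big\|_{\mathcal H}\le\sqrt\lambda\,\delta_2.$$

Adding (18) proves the second assertion. The excluded events have total probability at most $3\cdot4\eta+\eta=13\eta$. □

**Proof of Lemma 12.** We use the following consequence of Lieb's theorem [20, Corollary 3.3]. For a fixed self-adjoint matrix $A$ and a bounded random self-adjoint matrix $B$,

$$\mathbb E\operatorname{tr}e^{A+B}\le\operatorname{tr}\exp(A+\log\mathbb Ee^B). \tag{20}$$

The dimension is removed by the device of Hsu, Kakade and Zhang [10].

Let $Z_i=\lambda\,\psi_\lambda(x_i)\otimes\psi_\lambda(x_i)$, so that $Z_i\ge0$ and $\operatorname{tr}Z_i\le1$. Let $Q_i$ be the conditional expectation of $Z_i$ given $(x_j)_{j\le i-q}$, and put $s=\log(n/\eta)>2$. We claim that with probability at least $1-\eta$

$$\sum_{i=1}^n\big(\tfrac12Q_i-Z_i\big)\le qsI. \tag{21}$$

It suffices to prove this for the compressions to an increasing sequence of finite-dimensional subspaces with dense union, since the corresponding events decrease to (21). So assume that the dimension is finite.

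Because $e^{-z}\le1-z/2$ on $[0,1]$, the conditional expectation of $e^{-Z_i}$ is at most $I-Q_i/2\le e^{-Q_i/2}$. Its logarithm is therefore at most $-Q_i/2$.

Let $Y$ be the sum of $\frac12Q_i-Z_i$ over the indices in one residue class modulo $q$, and let $n'$ be their number. Applying (20) conditionally, from the last index to the first, gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Hence

$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le n'/2.$$

The function $e^y-1-y$ is non-negative, and it exceeds $e^s/2$ for $y\ge s$. So $Y\le sI$ except with probability at most $n'e^{-s}$. Summing over the residue classes proves (21).

By (16) in the Hilbert–Schmidt norm, (7) and Markov's inequality, $\|\sum_i(Q_i-\mathbb EZ_1)\|\le10q$ with probability at least $1-\eta$. Together with (21) this gives

$$\sum_iZ_i\ge\frac n2\,\mathbb EZ_1-(s+5)qI.$$

Divide by $n\lambda$ and multiply on both sides by $(T+\lambda)^{1/2}$. The condition on $\lambda$ yields $T_{\mathbf x}\ge\frac12T-\frac14(T+\lambda)$, and therefore $T_{\mathbf x}+\lambda\ge\frac14(T+\lambda)$. □
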